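# A ONE-STEP POTENTIAL FOR INCREMENTAL GRADIENT-FREE METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence and complexity bounds of Li et al. (2017) for the cyclic and randomized incremental gradient-free methods, with the same constants. The components are convex and Lipschitz on $\mathbb R^d$, and their sum attains its minimum on a closed convex set. Both methods are analyzed through a single inequality for one step. For the cyclic order, we add a partial sum of the components to the squared distance, so that a whole cycle telescopes. No smoothed objective, auxiliary process or martingale convergence theorem is used. Examples show that the original statements need three corrections: a hypothesis outside the feasible set, inequalities in place of two equalities, and a provision for the initial point.

*2020 Mathematics Subject Classification.* Primary: 90C25; Secondary: 90C56.

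*Key words and phrases.* Incremental method, gradient-free method, potential function, convex optimization.

## 1. Introduction

Estimation and learning over a network often lead to the minimization of a sum of convex functions, each held by a different agent. In consensus methods, every agent keeps an estimate and averages it with those of its neighbors [10]. In incremental methods, a single estimate travels from agent to agent. Nedić and Bertsekas [9] analyzed incremental subgradient methods in cyclic and random order, and Ram, Nedić and Veeravalli [12] allowed stochastic errors in the subgradients. See [2] for a survey and [7] for more recent last-iterate bounds.

When agents can only evaluate their functions, the Gaussian difference quotient of Nesterov and Spokoiny [11] can replace the subgradient. This was done for a consensus method in [6], and for the two incremental orders by Li, Li, Wu, Wu, Wang, Lee and Jung [5]. Later incremental schemes such as [14] use variance reduction and smooth components, and do not cover the algorithms of [5].

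The only proof we know of the theorems of [5] is the original one, which follows [9, 12] and has three layers. It imports the properties of a smoothed objective from [6, 11]. It then bounds the displacement of every intermediate iterate from the start of its cycle. Finally, it derives six theorems through four contradiction arguments and two applications of the supermartingale convergence theorem to modified processes.

Our proof rests on one observation. For any Lipschitz function $H$, the expected value of
$$\tfrac12\|z-x^*\|^2+\alpha H(z)$$
after a step on $f_i$ is at most its value before the step *with $f_i-f_i(x^*)$ subtracted from $H$*, up to an explicit error. Taking $H$ to be the sum of the components already visited settles the cyclic order, and only consecutive iterates are ever compared. Taking $H=0$ settles the random order. The observation itself needs one integration by parts in one variable.

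Several ingredients are known. Inequality (4) below is the approximate subgradient property of [11], also used in [6]. We derive it from Stein's identity [13], whose connection with this oracle is noted in [1]. Measuring the objective at the end of a cycle appears in [8] for smooth components. Correcting a Lyapunov function by a term of the order of the stepsize is a classical device in stochastic approximation [3], although we have not seen the partial-sum correction used for these methods. The summation in Section 4 is the elementary proof of the additive drift theorem, as presented in [4, Theorem 1]. None of these results is assumed below.

Section 2 proves the one-step inequality. Section 3 deduces Theorems 3.2–3.4 of [5], and Section 4 deduces Theorems 4.1–4.3 of [5]. Section 5 explains the three corrections to their statements, and Section 6 concludes.

## 2. Problem and one-step inequality

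### 2.1. Problem

Let $X\subseteq\mathbb R^d$ be closed and convex, with Euclidean projection $\Pi_X$. The $m$ agents seek to solve
$$\min_{x\in X}\ F(x),\qquad F=\sum_{i=1}^m f_i. \tag{1}$$
The following assumption is in force in Sections 2–4.

**Assumption 1.** *Every $f_i$ is convex and $L$-Lipschitz on $\mathbb R^d$ for the Euclidean norm, and (1) has a solution.*

In [5] the conditions on $f_i$ are written on $X$ only. The algorithms evaluate $f_i$ throughout $\mathbb R^d$, and Example 1 shows that conditions on $X$ alone do not suffice.

Fix any solution $x^*$, a starting point $x_0\in X$, and an upper bound $\mu$ for all smoothing parameters. Stepsizes and smoothing parameters are positive and deterministic. Write
$$F^*=F(x^*),\qquad R=\|x_0-x^*\|,\qquad h_i=f_i-f_i(x^*).$$

### 2.2. The Gaussian step

A *step on $f_i$* from $z\in X$, with stepsize $\alpha$ and smoothing parameter $\nu\le\mu$, draws a standard Gaussian vector $u\in\mathbb R^d$, independent of all earlier choices, and returns
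$$z^+=\Pi_X[z-\alpha g],\qquad g=\frac{f_i(z+\nu u)-f_i(z)}{\nu}\,u. \tag{2}$$
For this stepsize, put
$$\Phi_H(z)=\tfrac12\|z-x^*\|^2+\alpha H(z),\qquad c_j(\alpha)=\tfrac12\alpha d(d+2+2j)L^2+\mu\sqrt d\,L.$$

**Lemma 2.1.** *Let $j\ge0$ and let $H:\mathbb R^d\to\mathbb R$ be $jL$-Lipschitz. A step on $f_i$ from a fixed point $z\in X$ satisfies*
$$E[\Phi_H(z^+)]\le\Phi_{H-h_i}(z)+\alpha c_j(\alpha). \tag{3}$$

*Proof.* The projection is nonexpansive and fixes both $x^*$ and $z$. Hence
$$\Phi_H(z^+)\le\Phi_H(z)+\alpha g^T(x^*-z)+\alpha^2\big(\tfrac12\|g\|^2+jL\|g\|\big).$$
We have $\|g\|\le L\|u\|^2$, $E\|u\|^2=d$ and $E\|u\|^4=d(d+2)$. So the last bracket has mean at most $\frac12d(d+2+2j)L^2$, and it remains to show that
$$E[g^T(x^*-z)]\le-h_i(z)+\mu\sqrt d\,L. \tag{4}$$

Choose orthonormal coordinates in which $x^*-z=\nu(\tau,0,\dots,0)$, and write $u=(t,w)\in\mathbb R\times\mathbb R^{d-1}$. For fixed $w$, the function $\varphi(t)=f_i(z+\nu(t,w))-f_i(z)$ is convex and Lipschitz. It is therefore absolutely continuous with at most linear growth, and integration by parts against the Gaussian density gives $E_t[t\varphi(t)]=E_t[\varphi'(t)]$. Convexity gives $\tau\varphi'(t)\le\varphi(t+\tau)-\varphi(t)$ almost everywhere. Thus
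$$E[g^T(x^*-z)]=E[\tau t\varphi(t)]=E[\tau\varphi'(t)]\le E[f_i(x^*+\nu u)]-E[f_i(z+\nu u)].$$
The first expectation on the right is at most $f_i(x^*)+\mu\sqrt d\,L$, because $E\|u\|\le\sqrt d$. The second is at least $f_i(z)$ by Jensen's inequality. This proves (4). □

Since $\|z^+-z\|\le\alpha L\|u\|^2$, all iterates below are square integrable. We apply the lemma to them by conditioning on the past.

## 3. The method with cyclic order

In the first algorithm of [5], the estimate goes once around a ring of agents in each cycle.

> **Algorithm CIGF**
>
> **Input:** $x_0\in X$, stepsizes $\{\alpha_k\}_{k\ge1}$, smoothing parameters $\mu_1,\dots,\mu_m\le\mu$.
>
> For $k=1,2,\dots$:
>
> **Step 1:** Set $z_{0,k}=x_{k-1}$.
>
> **Step 2:** For $i=1,\dots,m$, obtain $z_{i,k}$ from $z_{i-1,k}$ by a step (2) on $f_i$, with $\alpha=\alpha_k$ and $\nu=\mu_i$.
>
> **Step 3:** Set $x_k=z_{m,k}$.

The error level of [5] for this algorithm is
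$$\delta_1(\alpha)=\frac{\alpha\beta_1m^2L^2}{2}+\mu\sqrt d\,mL,\qquad\beta_1=d+\frac{(d+4)^2}{m}.$$

**Lemma 3.1.** *For any stepsizes and every $K\ge1$, the iterates of CIGF satisfy*
$$\sum_{k=1}^K\alpha_k\big(E[F(x_k)]-F^*-\delta_1(\alpha_k)\big)\le\frac{R^2}{2}. \tag{5}$$

*Proof.* The partial sum $H_i=h_1+\dots+h_i$ is $iL$-Lipschitz, and $H_i-h_i=H_{i-1}$. Lemma 2.1 with $\alpha=\alpha_k$ gives
$$E[\Phi_{H_i}(z_{i,k})]\le E[\Phi_{H_{i-1}}(z_{i-1,k})]+\alpha_kc_i(\alpha_k).$$
Sum over $i$. Since $H_0=0$, $H_m=F-F^*$ and
$$\sum_{i=1}^mc_i(\alpha)=\tfrac12\alpha m\big(dm+d(d+3)\big)L^2+\mu\sqrt d\,mL\le\delta_1(\alpha),$$
we obtain
$$\tfrac12E\|x_k-x^*\|^2+\alpha_k\big(E[F(x_k)]-F^*\big)\le\tfrac12E\|x_{k-1}-x^*\|^2+\alpha_k\delta_1(\alpha_k).$$
Summing over $k$ gives (5). □

Constant and diminishing stepsizes can now be treated together.

**Theorem 3.2.** *Under Assumption 1, if $\alpha_k\to\alpha\in[0,\infty)$ and $\sum_k\alpha_k=\infty$, then CIGF satisfies*
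$$\liminf_{k\to\infty}E[F(x_k)]\le F^*+\frac{\alpha\beta_1m^2L^2}{2}+\mu\sqrt d\,mL.$$

*Proof.* The sums (5) are bounded above and their weights have infinite sum, so the bracket in (5) has lower limit at most $0$. Also $\delta_1(\alpha_k)\to\delta_1(\alpha)$. □

Constant stepsizes give [5, Theorem 3.2]. The case $\alpha=0$ gives [5, Theorem 3.4], corrected as in Example 2. The next result is the complexity bound [5, Theorem 3.3].

**Theorem 3.3.** *Under Assumption 1, let $\alpha_k\equiv\alpha>0$ and $\epsilon>0$. For every positive integer $K\ge3R^2/(2\alpha\epsilon)$, CIGF satisfies*
$$\min_{1\le k\le K}E[F(x_k)]\le F^*+\frac{\alpha\beta_1m^2L^2}{2}+\mu\sqrt d\,mL+\frac\epsilon3. \tag{6}$$

*Proof.* Dividing (5) by $\alpha K$ shows that the average of $E[F(x_1)],\dots,E[F(x_K)]$ is at most $F^*+\delta_1(\alpha)+R^2/(2\alpha K)$. The last term is at most $\epsilon/3$. □

**Remark 1.** Take $\mu\le\epsilon/(3\sqrt d\,mL)$ and $\alpha=2\epsilon/(3\beta_1m^2L^2)$. If $R>0$, then (6) gives accuracy $\epsilon$ after $m\lceil9\beta_1m^2L^2R^2/(4\epsilon^2)\rceil$ steps. For fixed $R$, this yields the bound $\mathcal O(d^2m^3L^2/\epsilon^2)$ of [5].

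The proof of (6) in [5] supposes that the bound fails for $1\le k\le K$, but also uses its failure at $k=0$. That gap does not arise here, because the potential produces the value of $F$ at the end of each cycle.

## 4. The method with randomized order

In the second algorithm of [5], the active agent is drawn afresh at every step.

> **Algorithm RIGF**
>
> **Input:** $x_0\in X$, stepsizes $\{\alpha_k\}_{k\ge1}$, smoothing parameters $\mu_k\le\mu$ for $k\ge1$.
>
> For $k=1,2,\dots$:
>
> **Step 1:** Draw $\omega_k$ uniformly from $\{1,\dots,m\}$, independently of the past.
>
> **Step 2:** Obtain $x_k$ from $x_{k-1}$ by a step (2) on $f_{\omega_k}$, with $\alpha=\alpha_k$ and $\nu=\mu_k$.

Let $\mathcal F_k$ be the $\sigma$-field generated by the first $k$ iterations. The error level is now
$$\delta_2(\alpha)=\frac{\alpha\beta_2mL^2}{2}+\mu\sqrt d\,mL,\qquad\beta_2=(d+4)^2.$$

**Theorem 4.1.** *Under Assumption 1, if $\alpha_k\to\alpha\in[0,\infty)$ and $\sum_k\alpha_k=\infty$, then RIGF satisfies*
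$$\liminf_{k\to\infty}E[F(x_k)]\le F^*+\delta_2(\alpha)$$
*and, with probability 1,*
$$\inf_{k\ge1}F(x_k)\le\liminf_{k\to\infty}F(x_k)\le F^*+\delta_2(\alpha).$$

*Proof.* Put $V_k=\frac m2\|x_k-x^*\|^2$ and $\Delta_k=F(x_k)-F^*-\delta_2(\alpha_{k+1})$. Apply Lemma 2.1 with $H=0$ and $j=0$, and sum over the $m$ equally likely values of $\omega_{k+1}$. Since $mc_0\le\delta_2$,
$$\alpha_{k+1}\Delta_k\le V_k-E[V_{k+1}\mid\mathcal F_k]. \tag{7}$$
Hence $\sum_{k=0}^K\alpha_{k+1}E[\Delta_k]\le V_0$ for all $K$, and the first claim follows as in Theorem 3.2.

For the second claim, fix an integer $s\ge0$ and $\eta>0$. For $k\ge s$, let $I_k$ be the indicator of the event $\{\Delta_s>\eta,\dots,\Delta_k>\eta\}\in\mathcal F_k$. Multiply (7) by $I_k$ and take expectations. As $I_{k+1}\le I_k$ and $V_{k+1}\ge0$,
$$\eta\,\alpha_{k+1}E[I_k]\le E[I_kV_k]-E[I_{k+1}V_{k+1}].$$
Summing gives
$$\eta\sum_{k\ge s}\alpha_{k+1}P(\Delta_s>\eta,\dots,\Delta_k>\eta)\le E[V_s]<\infty. \tag{8}$$
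Since $\sum_k\alpha_k=\infty$, the event that $\Delta_k>\eta$ for all $k\ge s$ has probability $0$. A union over $s$ and rational $\eta>0$ shows that $\liminf_k\Delta_k\le0$ with probability 1. □

Constant stepsizes give [5, Theorem 4.1]. The case $\alpha=0$ gives [5, Theorem 4.3], corrected as in Example 2. Inequality (8) also contains the complexity bound.

**Theorem 4.2.** *Under Assumption 1, let $\alpha_k\equiv\alpha>0$ and $\epsilon>0$. Let $N$ be the first index $k\ge0$ at which the iterate of RIGF satisfies*
$$F(x_k)-F^*\le\frac{\alpha\beta_2mL^2}{2}+\mu\sqrt d\,mL+\frac\epsilon3. \tag{9}$$
*Then $E[N]\le3mR^2/(2\alpha\epsilon)$. In particular, $N$ is finite with probability 1.*

*Proof.* For $s=0$ and $\eta=\epsilon/3$, inequality (8) reads $\frac{\alpha\epsilon}{3}\sum_{k\ge0}P(N>k)\le\frac{mR^2}{2}$. The sum equals $E[N]$. □

Unless $x_0$ already satisfies (9), we have $N\ge1$, so (9) bounds $\min_{1\le k\le N}F(x_k)-F^*$ exactly as in [5, Theorem 4.2]. In the remaining case $N=0$; see Example 3.

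**Remark 2.** With $\mu\le\epsilon/(3\sqrt d\,mL)$ and $\alpha=2\epsilon/(3\beta_2mL^2)$, an $\epsilon$-optimal point is reached after at most $9\beta_2m^2L^2R^2/(4\epsilon^2)$ steps in expectation. For fixed $R$, this is the bound $\mathcal O(d^2m^2L^2/\epsilon^2)$ of [5].

## 5. Examples

The following examples play no part in the proofs. They show that the statements printed in [5] fail, if read literally, at each point where we have corrected them.

**Example 1 (conditions on $X$ alone are insufficient).** Let $d=m=1$, $X=[0,1]$ and $f_1(x)=\max\{x,-400x-1\}$. This function is convex on $\mathbb R$ and $1$-Lipschitz on a neighborhood of $X$, and $x^*=F^*=0$. Take $x_0=0.005$ and $\alpha=\mu_1=\mu=\epsilon=0.01$.

Then $\lceil3R^2/(2\alpha\epsilon)\rceil=1$, so (6) with $L=1$ would give $E[F(x_1)]<0.144$. But $u\le-1$ implies $f_1(x_0+\mu u)\ge1$, hence $x_0-\alpha g\ge1$ and $x_1=1$. Therefore $E[F(x_1)]\ge P(u\le-1)>0.158$.

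**Example 2 (the limits are upper bounds).** Theorems 3.4 and 4.3 of [5] state the equality $\liminf_kE[F(x_k)]=F^*+\mu\sqrt d\,mL$, although their proofs address only "$\le$". Take $X=\mathbb R$, $f_1(x)=x$ and $f_2(x)=-x$, so that $L=1$ and $F\equiv0$. The left side is $0$ and the right side is $2\mu$.

**Example 3 (the initial point).** Theorem 4.2 of [5] takes the minimum over $1\le k\le N$ for every $x_0$. On any instance with $\epsilon>3mR^2/(2\alpha)$, its bound gives $E[N]<1$, so this range is empty with positive probability. The index $0$ must therefore be allowed. Similarly, the value $K=\lceil3R^2/(2\alpha\epsilon)\rceil$ in [5, Theorem 3.3] gives an empty range when $R=0$. Our Theorem 3.3 covers that case with $K=1$.

## 6. Conclusions

For convex components that are Lipschitz on $\mathbb R^d$, the six theorems of [5], corrected as in Section 5, follow with their original constants by summing the one-step inequality (3). The two orders correspond to two choices of the free function in the potential: a partial sum of the components for the cyclic order, and zero for the random order.
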